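# Minimax First-Hit Prediction from Finitely Many Depth Views

Claude

*Autonomous unpublished manuscript*

## Abstract

How many depth images are needed to predict the next one? For a single ray there may be no finite answer: once a surface can occlude itself, arbitrarily dense samples can leave its first hit ambiguous. We show that the question has an answer for a whole image. We study three-dimensional solids that satisfy an interior cone condition, with no further restriction on topology, depth discontinuities, or occlusion. Suppose that $k$ poses are drawn from an arbitrary unknown distribution, and that each image has pixel spacing $h$, systematic error $\varepsilon$, and random noise of level $\sigma$. We prove that the minimax mean depth error in a new view is

$$\frac1k+h+\varepsilon+\Big(\frac{\sigma^2h^2}{k}\Big)^{1/4},$$

up to a factor of order at most $\log k$. A polynomial-time carving algorithm attains the upper bound. The systematic term covers pose error and mixed pixels. For interval observations, the rate is $1/k+h+\varepsilon$ with no logarithm. If such views may be chosen adaptively, they determine every available view to error $O(\log^2k/k+h+\varepsilon)$, and no strategy can improve on order $1/k$.

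## 1. Introduction

A depth image reports where finitely many rays first meet a scene. Rendering from another pose requires the same information for other rays. A small change of geometry can move the answer from a near surface to a far one.

Hasani Balyani, Movahhedrad, and Mousavi Davoudi [1] made this difficulty precise for one Lipschitz inverse-depth sheet seen from one camera. They found all attainable first hits of a target ray. On a rectified scanline, they also found the sharp diameter of that set below the fold threshold. Above the threshold, where the sheet can occlude itself, they showed that denser sampling need not remove the ambiguity.

Ordinary scenes contain several objects that hide one another. They are observed from many poses, and the measurements have errors that no narrow interval contains. We ask what accuracy is attainable under these conditions. The target remains the first hit, but we average its error over the image.

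Our main result determines this accuracy up to a logarithm. With $k$ views of $m=h^{-2}$ pixels, a fixed noise level, and no systematic error, the rate is

$$k^{-1}+(km)^{-1/4}+m^{-1/2}. \tag{1}$$

The last two terms are already necessary when a stationary camera looks $k$ times at one unoccluded Lipschitz surface. Arbitrary camera motion and occlusion therefore cost only the first term. The exponent of that term does not depend on the dimension of the set of poses.

The difficulty is to obtain the first two terms together. The second requires pooling noisy pixels across views without knowing which pixels see the same surface. The first requires the pooled model to generalize from only $k$ independent poses, although it may have far more than $k$ degrees of freedom. We separate large errors, which one view can detect, from small errors, which are confined to a thin shell around the scene. The threshold that one view can reach is just small enough for pooling within the shell to succeed.

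A second result is deterministic. With interval observations and adaptively chosen poses, it bounds the error of every available view, for every scene consistent with the data.

## 2. Related Work

**First-hit identification.** The closest work is [1], whose sampling theorem is restricted to one sheet, a rectified scanline, and a fixed grid. Liu et al. [2] build set-valued references for novel-view depth from several exact depth maps. Lenain et al. [3] fit Lipschitz implicit fields under visibility constraints. Our subject is the optimal dependence of the error on the amount of data. We know of no earlier matching upper and lower bounds for novel-view depth under general occlusion.

**View sampling and planning.** Plenoptic sampling [4] and local light field fusion [5] prescribe camera grids for color images by spectral arguments. Ramamoorthi [6] poses sampling-error guarantees for volumetric view synthesis as an open challenge. We answer a version of that question in which depth is both measured and predicted. Next-best-view planning goes back to Connolly [7], and Yang [8] studies its regret under a Gaussian-process shape model.

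**Carving and fusion.** Free-space carving is a standard reconstruction tool [9, 10], and statistical deletion tests appear in [11]. Tasdizen and Whitaker [12] derive Cramér–Rao bounds for reconstruction from range images. Our contribution is a particular carving schedule and a proof that it is nearly minimax on unseen views.

**Statistical tools.** The exponent $1/4$ is the classical one for Lipschitz regression in two variables, and our lower bound for it uses Assouad's method [13]. We also use morphological opening as in set estimation [14], the missing-mass calculation [15], the random covering argument behind $\varepsilon$-nets [16], time-uniform martingale bounds [17], and online-to-batch conversion [18]. Splitting a set with the cone property into star-shaped pieces is classical [19].

## 3. Scene, Camera, and Sensor Model

Fix $0<r\le1$ and $R\ge11$, and put $Z=3R$. The letter $C$ denotes constants that depend only on $r$ and $R$. Balls are closed. For compact $E\subset\mathbb R^3$, write

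$$E^s=\{x:\operatorname{dist}(x,E)\le s\},\qquad E^{-s}=\{x:B(x,s)\subset E\}.$$

**Thick scenes.** An *$r$-cone* is the convex hull of a point, its apex, and a ball of radius $r$. A compact set is *$r$-thick* if it is a union of $r$-cones. A *scene* is a nonempty $r$-thick set $S\subset B(0,R)$.

Every convex body containing a ball of radius $r$ is $r$-thick, and finite unions preserve $r$-thickness. An $r$-thick set is $r'$-thick for all $r'<r$. The closure of any bounded Lipschitz domain is $r$-thick for some $r$.

**First hits.** A pose $c$ consists of a center $t_c$ and a rotation $U_c$. Its rays are

$$X_c(u,z)=t_c+zU_c(u,1),\qquad u\in\Omega=[-\tfrac12,\tfrac12]^2,\quad 1\le z\le Z.$$

The depth image of a compact set $E$ is

$$D_E(c,u)=\min\big(\{z\in[1,Z]:X_c(u,z)\in E\}\cup\{Z\}\big).$$

Thus the value $Z$ records a miss. A pose is *admissible* for $S$ if $t_c\in B(0,R)$ and $\operatorname{dist}(t_c,S)\ge3$. The clearance fixes the unit of length. The loss of a prediction at pose $c$ is

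$$\mathcal L(\widehat D,c)=\int_\Omega|\widehat D(c,u)-D_S(c,u)|\,du.$$

Divide $\Omega$ into square pixels of side $h$, where $1/h$ is an integer. Their centers are $u_i$, and $\bar u$ is the center of the pixel containing $u$. Write $\langle g\rangle=h^2\sum_i g(u_i)$ for a pixel average.

**Observations.** Let $\varepsilon,\sigma\in[0,1]$. A view consists of its reported pose $c$ and values $Y_i=\mu_i+\xi_i$, where

$$D_{S^\varepsilon}(c,u_i)-\varepsilon\ \le\ \mu_i\ \le\ D_{S^{-\varepsilon}}(c,u_i)+\varepsilon. \tag{2}$$

Given $(c,\mu)$, the $\xi_i$ are independent and satisfy $\mathbb E e^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Condition (2) allows a depth bias of $\varepsilon$. It also allows the reading to come from any ray that stays within $\varepsilon$ of the reported ray at every depth, or from an average of such rays. It therefore includes small pose errors and mixed pixels at silhouettes.

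The *interval model* is the special case $|Y_i-D_S(c,u_i)|\le\varepsilon$, with no additional noise.

## 4. Stability of First Hits

The first hit of one ray is discontinuous in the scene. For thick scenes, the depth image is nevertheless stable in the mean.

**Proposition 1 (Stability under occlusion).** *Let $E$ be a scene and $c$ an admissible pose. For every $s\ge0$,*

$$\int_\Omega(D_E-D_{E^s})\,du\le Cs,\qquad \langle D_E-D_{E^s}\rangle\le C(s+h), \tag{3}$$

*and $\int_\Omega|D_E(c,u)-D_E(c,\bar u)|\,du\le Ch$.*

*Proof idea.* The shadow of $E$ is a union of dilates of $E$ about the camera, so it is itself thick. The first integral is at most the volume of a collar around this shadow. A collar of width $s\le1$ around a thick set has volume $O(s)$. Appendix A gives the proof.

**Relation to the fold threshold.** Consider the model of [1] on a rectangular grid with slope bound $L$. The two envelopes differ by $O(Lh+\varepsilon)$, and the solids behind them are thick. For a target camera at positive distance from these solids, (3) bounds the integrated width of the pointwise hulls by $O(Lh+\varepsilon)$. The constant depends on the slope bound and the geometry, but no threshold appears. The persistent ambiguities of [1] can therefore occupy only a vanishing fraction of the image.

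## 5. View, Resolution, and Noise Limits

Let the triples $(c_j,\mu_j,\xi_j)$, $j=1,\dots,k$, be independent and identically distributed. The pose law $\pi$ is any distribution on admissible poses. The test pose $c$ is an independent draw from $\pi$. Define

$$\mathcal R=\inf_{\widehat D}\ \sup\ \mathbb E\,\mathcal L(\widehat D,c),$$

where the supremum is over scenes, pose laws, and sensor laws satisfying Section 3. The estimator knows $r,R,\varepsilon,\sigma$, but not $\pi$.

**Theorem 2 (Minimax error from random views).** *For all $k\ge2$ and all $h,\varepsilon,\sigma$,*

$$\frac1C\Big(\frac1k+h+\varepsilon+\frac{\sqrt{\sigma h}}{k^{1/4}}\Big)\le\mathcal R\le C\Big(\frac{\log k}k+h+\varepsilon+\frac{\sqrt{\sigma h\log k}}{k^{1/4}}\Big). \tag{4}$$

*Algorithm 1 attains the upper bound with a number of arithmetic operations polynomial in $k$ and $1/h$. In the interval model, the minimax risk is within constant factors of $1/k+h+\varepsilon$.*

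*Main argument.* Use voxels whose side $\rho$ is the target accuracy, and put $\delta\approx\rho\sqrt k$. One view can delete a voxel if it sees a distance $\delta$ beyond it. After these deletions, we retain only the thick part of what remains. Its boundary has $O(\rho^{-2})$ voxels, and each covers a fraction $O(\rho^2)$ of any image. A new view sees far beyond a given survivor with probability $O(\log k/k)$. Errors larger than $\delta$ thus contribute $O(\rho+\log k/k)$.

The remaining views test each voxel using only the rays that currently stop there. Up to logarithms, noise contributes $\sigma^2h^2/\rho^3$ to the error summed over these views. A second cost arises because a whole image arrives before the model is updated. For errors of order at most $\delta$, it is paid once for each of $O(\delta/\rho^3)$ voxels and totals $O(\delta^2/\rho)$. Both costs are $O(k\rho)$. Appendices B and C prove the upper bounds, and Appendix E proves the lower bounds.

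**Three regimes.** Take a fixed $\sigma>0$ and $\varepsilon=0$, and ignore logarithms. By (1), unseen viewpoints dominate the worst-case error when $k\le m^{1/3}$. Noise dominates when $m^{1/3}\le k\le m$. Pixel spacing dominates when $k\ge m$.

### 5.1 Choosing the views

Let $\Theta$ be any known set of admissible poses. A strategy selects poses from $\Theta$ one at a time, using the images already obtained.

**Theorem 3 (Uniform error from chosen views).** *In the interval model, for every $k\ge2$, a deterministic strategy takes at most $k$ views and returns $\widehat D$ with*

$$\sup_{c\in\Theta}\mathcal L(\widehat D,c)\le C\Big(\frac{\log^2k}{k}+h+\varepsilon\Big). \tag{5}$$

*Conversely, there is a fixed line segment of translated cameras on which every randomized adaptive strategy has $\mathbb E\sup_c\mathcal L\ge1/(Ck)$ for some scene, even with exact images of unlimited resolution. The terms $h$ and $\varepsilon$ are necessary already when $\Theta$ has one element.*

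*Proof idea.* Measure any view in which many rays penetrate deeply into space that could still be solid, and reduce the required penetration in stages. Each such ray either finds new surface or removes a voxel from a thin layer. Both events can occur only a limited number of times. The proof is in Appendices D and E.

The strategy behaves identically on all scenes that are consistent with its observations and for which $\Theta$ is admissible. Hence (5) bounds the diameter of the *joint* identified set of depth images at every pose in $\Theta$.

## 6. Computing the Prediction

Set

$$\Lambda=3\log k,\qquad \rho=2Z\max\big\{h,\ \varepsilon,\ 1/k,\ \sqrt{\sigma h\Lambda}\,k^{-1/4}\big\}. \tag{6}$$

If $\rho$ exceeds a small constant depending on $r,R$, return $\widehat D=Z$. Otherwise define

$$\mathcal A=\{\rho,2\rho,4\rho,\dots\}\cap(0,1],\qquad \beta(N)=\min_{a\in\mathcal A}\Big(aN+\frac{\sigma^2\Lambda}a\Big).$$

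A *voxel of side $s$* is a closed cell of the lattice $s\mathbb Z^3$. The algorithm uses the $O(k^3)$ voxels of side $\rho$ that meet $B(0,R+1)$. Let $B_Q$ be the ball of radius $2\rho$ concentric with the voxel $Q$. We identify a set of voxels with its union.

> **Algorithm 1. Carve, open, and refine**
>
> 1. For each view $j\le k_1=\lfloor k/2\rfloor$ and each voxel $Q$, let $I$ be the set of pixels whose rays meet $B_Q$. Delete $Q$ if
> $$\sum_{i\in I}\big(Y_{ji}-D_{B_Q}(c_j,u_i)-\varepsilon\big)>\beta(|I|).$$
> 2. Consider the $(r/2)$-cones whose apex and ball center are voxel centers in $B(0,R)$. Let $W$ be the union of those that meet no deleted voxel. Let $V$ consist of the voxels that meet $W$.
> 3. Start every voxel with a total and a count of zero. For $j=k_1+1,\dots,k$, assign each pixel whose ray meets $V$ to a voxel of $V$ containing its first hit, breaking ties in a fixed order. Add $Y_{ji}-D_V(c_j,u_i)-\varepsilon$ to that voxel's total and one to its count. After each view, delete every voxel whose total exceeds $\beta(\text{count})$.
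> 4. Return $\widehat D(c,u)=D_V(c,\bar u)$.

Each step uses polynomially many geometric tests of constant size.

**Unknown thickness.** The thickness need not be known accurately, since any lower bound on $r$ is valid. Given any function $\omega(k)\to\infty$, run the algorithm with a value $r_k$ that decreases to zero sufficiently slowly. For every fixed $r$ and all large $k$, the upper bound in (4) then holds with $\omega(k)$ in place of $C$.

## 7. Limitations and Conclusions

**Limitations.** The guarantees concern mean error over an image and do not certify individual rays. Scenes must be static, opaque, and thick. Correlated errors, such as those of a learned depth model, are covered only through $\varepsilon$.

The logarithms in (4) and (5) are not known to be necessary. The lower bound $1/k$ in Theorem 2 is a worst case over pose laws. One fixed law already forces order $1/(k\log^2k)$ (Appendix E), but particular smooth laws may permit faster rates. Theorem 3 counts views and does not bound the cost of searching $\Theta$. We have not optimized constants or run experiments.

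**Conclusions.** Occlusion can prevent identification on a single ray, but it has a small cost over an image. Up to logarithms, predicting new views of a general thick scene is as hard as estimating one unoccluded depth map from the same number of images, with an additional error of $1/k$.

# Appendices

The geometric statements of Appendix A are also applied with $r$ reduced by a fixed factor and with a larger enclosing radius depending only on $R$. This changes only the constants. We use $|(u,1)|\le5/4$ on $\Omega$ throughout.

## A. Thick sets and their shadows

**Lemma A.1 (Collars and cores).** *Let $\mathcal K$ be a compact family of $r$-cones in $B(0,R)$, with union $E$.*

*(a) For $s\ge0$, $\operatorname{vol}(E^s\setminus E)\le C(s+s^3)$.*

*(b) For $0<s\le r/2$, let $F$ be the union of all $(r/2)$-cones whose $s$-neighborhood lies in a member of $\mathcal K$. Then $F$ is $(r/2)$-thick and $F^s\subset E\subset F^{Cs}$.*

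We call $F$ the *core at scale $s$*. For a thick set, we take $\mathcal K$ to be the family of all $r$-cones contained in it.

*Proof.* (a) For $o$ in a fixed finite $(r/2)$-net of $B(0,R)$, put

$$E_o=\{x:\operatorname{conv}(\{x\}\cup B(o,r/2))\subset E\}.$$

These compact sets have union $E$. If $x\in E_o$, then the whole cone in the definition lies in $E_o$. Put $\theta=2s/r$. For $x\in E_o$ and $|v|\le1$,

$$x+sv=o+(1+\theta)(y-o),\qquad y=\frac{x+\theta(o+rv/2)}{1+\theta}\in E_o.$$

Hence $\operatorname{vol}(E_o^s\setminus E_o)\le((1+\theta)^3-1)\operatorname{vol}(E_o)$. Sum over $o$.

(b) Compactness of $F$ follows from that of $\mathcal K$, and $F^s\subset E$ holds by definition. Let $x$ belong to a cone $K\in\mathcal K$ with ball $B(o,r)$. Put $x'=x+(s/r)(o-x)$. Convexity gives $B(x',s)\subset K$. The $s$-neighborhood of $\operatorname{conv}(\{x'\}\cup B(o,r/2))$ therefore lies in $K$. Thus $x'\in F$, and $|x-x'|\le2Rs/r$. ∎

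**Proof of Proposition 1.** We may assume $s\le1$. Place the origin at the camera center and set

$$H=\bigcup_{1\le\lambda\le Z}\lambda E.$$

This set is $r$-thick and lies in $B(0,2RZ)$.

Suppose $D_{E^s}(c,u)\le z<D_E(c,u)$. Then $X_c(u,z)$ is a dilate, by a factor in $[1,Z]$, of a point of $E^s$. It therefore lies in $H^{Zs}$. It does not lie in $H$: otherwise the ray would meet $E$ at a depth at most $z$, and that depth would exceed $1$ by the clearance assumption. The map $(u,z)\mapsto X_c(u,z)$ is injective with Jacobian $z^2\ge1$. Consequently,

$$\int_\Omega(D_E-D_{E^s})\,du\le\operatorname{vol}(H^{Zs}\setminus H)\le Cs.$$

For the other two claims, we may assume $Zh\le r/2$. Let $F$ be the core of $E$ at scale $Zh$. The rays through $u$ and $\bar u$ are within $Zh$ of each other at every depth. Therefore $D_E(c,u)$, $D_E(c,\bar u)$, and $D_{E^s}(c,\bar u)$ all lie in

$$[D_{F^{s+Ch}}(c,u),\ D_F(c,u)].$$

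The first claim, applied to $F$, bounds the integrated length of this interval by $C(s+h)$. This proves the second claim, and $s=0$ gives the third. ∎

In particular, for any compact $V$, the prediction $\widehat D(c,u)=D_V(c,\bar u)$ satisfies

$$\mathcal L(\widehat D,c)\le\langle|D_V-D_S|\rangle+Ch. \tag{A.1}$$

**Lemma A.2 (Voxel counts).**

*(a) If two rays $u,u'$ of one camera meet a set of diameter $d$, then $|u-u'|\le2d$. A voxel of side $s\ge h$ is met by at most a fraction $25s^2$ of the pixel rays.*

*(b) For $s\le r/10$, at most $Cs^{-2}$ voxels of side $s$ come within $2s$ of $\partial S$.*

*Proof.* (a) At the meeting depths, $|zu-z'u'|\le d$ and $|z-z'|\le d$. Thus $|u-u'|\le z|u-u'|\le2d$. For a voxel, the pixel centers concerned lie in a square of side $4s$. There are at most $(4s/h+1)^2\le25s^2/h^2$ of them.

(b) Let $F$ be the core of $S$ at scale $5s$. These voxels lie in $S^{4s}\setminus F\subset F^{Cs}\setminus F$, which has volume at most $Cs$. ∎

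## B. Random views with interval observations

Put $\rho=\max\{h,\varepsilon\}$. We may assume $\rho\le r/10$. Call a pixel a *return* if $Y_{ji}<Z-1$. Hits have depth at most $2R$, so the returns are exactly the pixels whose rays meet $S$.

Let $P$ consist of the points $X_{c_j}(u_i,Y_{ji})$ of all returns. Each is within $5\varepsilon/4$ of its true hit, which lies on $\partial S$. Predict $D_{P^{3\rho}}(c,\bar u)$.

Since $P^{3\rho}\subset S^{5\rho}$, underestimates contribute at most $C\rho$ by (3).

The set $P^{3\rho}$ contains every voxel of side $\rho$ that contains the true hit of a training pixel, because $\sqrt3+5/4<3$. A test pixel is therefore overestimated only if its hit lies in a voxel with no training hit. Let $\varphi_Q$ be the probability that some pixel of a random view has its hit in $Q$. By Lemma A.2, the expected fraction of overestimated pixels is at most

$$\sum_{Q\cap\partial S\ne\varnothing}25\rho^2\,\varphi_Q(1-\varphi_Q)^k\le\frac Ck.$$

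Each error is at most $Z$. By (A.1), the risk is at most $C(1/k+h+\varepsilon)$. ∎

## C. Analysis of Algorithm 1

The loss is at most $Z$, so we may assume that $\rho$ in (6) is below a small constant. In particular, take $5\rho\le r/2$ and $9Z\rho\le1/2$. We prove that the risk is at most $C(\rho+\log k/k)$.

Let $F$ be the core of $S$ at scale $5\rho$, and write $D^-=D_{S^{9Z\rho}}$. Then $F^{4\rho}\subset S^{-\varepsilon}$, and

$$D^-\le D_{S^\varepsilon}\le D_S\le D_{S^{-\varepsilon}}\le D_F.$$

Proposition 1 applied to $F$, together with (2), gives at every admissible pose

$$\langle D_F-D^-\rangle\le C\rho,\qquad\langle|\mu-D_S|\rangle\le C\rho. \tag{C.1}$$

Put $\delta=12\rho\sqrt k$ if this is at most $1/2$, and $\delta=Z$ otherwise. In both cases,

$$12\rho\le\delta\le Z,\qquad\delta^2\le Ck\rho^2. \tag{C.2}$$

Say that a pose $c$ *exposes* $Q$ if $X_c(u,z)\in Q$ for some $u\in\Omega$ and some $1\le z<D^-(c,u)-\delta$. This property depends on the scene and pose, but not on the measurements. Let $\varphi_Q$ be its probability under $\pi$.

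**The good event.** Let $\mathcal E$ be the event that both of the following hold.

1. In every test of Steps 1 and 3, the $N$ noise terms involved satisfy $|\sum\xi|\le\beta(N)$.
2. Every voxel of the algorithm with $\varphi_Q\ge4\log k/k_1$ is exposed by one of the first $k_1$ poses.

Let $\mathcal E_1\supset\mathcal E$ consist of the conditions that involve only the first $k_1$ views.

**Lemma C.1.** $\Pr(\mathcal E^c)\le C/k$.

*Proof.* Condition 2 fails with probability at most $Ck^3\cdot k^{-4}$. Condition 1 is automatic if $\sigma=0$, so assume $\sigma>0$.

Fix a voxel, a sign, and $a\in\mathcal A$, and put $\lambda=2a/\sigma^2$. In Step 3, the pixels assigned to the voxel in view $j$ are determined by $c_j$ and the earlier views. Hence

$$\exp\Big(\pm\lambda\sum\xi-\lambda^2\sigma^2N/2\Big)$$

is a nonnegative supermartingale in $j$, starting at one. By Ville's inequality, it ever exceeds $e^{2\Lambda}$ with probability at most $e^{-2\Lambda}=k^{-6}$. If it does not, then $\pm\sum\xi\le aN+\sigma^2\Lambda/a$ at all times.

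Markov's inequality gives the same bound for each test of Step 1. Since $|\mathcal A|\le k$, a union bound over at most $Ck^5$ events completes the proof. ∎

**Lemma C.2 (The core survives).** *On $\mathcal E$, every voxel meeting $F$ belongs to $V$ from Step 2 onward. Consequently, at every admissible pose and at all these times,*

$$\langle(D_V-D_S)_+\rangle\le C\rho. \tag{C.3}$$

*Proof.* If $B_Q\subset S^{-\varepsilon}$, then (2) bounds each summand in Step 1 by its noise term. Such a voxel is not deleted.

Now let $y\in Q\cap F$. The point $y$ is the apex of an $(r/2)$-cone in $F$. Move the apex to the center of $Q$, and move the ball center to a nearest voxel center. The new cone lies in $F^\rho$. Every voxel $Q'$ that meets it has $B_{Q'}\subset F^{4\rho}\subset S^{-\varepsilon}$. The new cone is therefore part of $W$, and $Q$ enters $V$.

Since $Q\subset S^{-\varepsilon}$, each summand assigned to $Q$ in Step 3 is again at most its noise term. So $Q$ is never deleted. Thus $D_V\le D_F$, and (C.1) gives (C.3). ∎

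Let $V_*$ be the voxel set produced by Step 2, and define

$$e(c)=\big\langle(D_S-D_{V_*}-\delta)_+\big\rangle.$$

**Lemma C.3 (Large errors in a new view).** *On $\mathcal E_1$, $\int e\,d\pi\le C(\rho+\log k/k)$.*

*Proof.* If $\delta=Z$, then $e=0$. Assume $\delta=12\rho\sqrt k\le1/2$.

*Exposure causes deletion.* Suppose that a pose of Step 1 exposes $Q$ at $(u,z)$. Let $u_i$ be a pixel whose ray meets $B_Q$. Lemma A.2 gives $|u_i-u|\le8\rho$, so the two rays stay within $8Z\rho$ of each other. Hence

$$D_{S^\varepsilon}(c,u_i)\ge D^-(c,u)>z+\delta,\qquad D_{B_Q}(c,u_i)\le z+4\rho.$$

Apart from its noise term, each summand in the test is thus at least $\delta-4\rho-2\varepsilon\ge\delta/2$.

Every pixel with $|u_i-u|_\infty\le\rho/(2Z)$ has $X_c(u_i,z)\in B_Q$. This region of $\Omega$ contains a square of side $\rho/(2Z)\ge h$, even if $u$ is a corner. The test therefore has $N\ge(\rho/(4Zh))^2$ terms. By (6),

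$$\delta^2N\ge\frac{9k\rho^4}{Z^2h^2}>128\sigma^2\Lambda.$$

Choose $a\in\mathcal A$ with $\delta/16<a\le\delta/8$. Then

$$2\beta(N)\le\frac{\delta N}4+\frac{32\sigma^2\Lambda}\delta<\frac{\delta N}2.$$

The test statistic is at least $\delta N/2-\beta(N)>\beta(N)$, so $Q$ is deleted. No voxel of $V_*$ was deleted in Step 1. Therefore

$$\varphi_Q<4\log k/k_1\qquad\text{for all }Q\in V_*. \tag{C.4}$$

*Only a frontier matters.* Let $\Gamma$ consist of the voxels of $V_*$ that touch a lattice voxel outside $V_*$, together with those that meet a plane on which some coordinate is a multiple of $1/4$. The planes account for rays that start inside $V_*$.

A lattice voxel that touches $V_*$ without belonging to it lies in $W^{4\rho}\setminus W$. By Lemma A.1(a), there are at most $C\rho^{-2}$ such voxels. The planes contribute at most $C\rho^{-2}$ more. Hence $|\Gamma|\le C\rho^{-2}$.

Suppose a pixel of a new pose has $D_{V_*}<D^--\delta$. The part of its ray with $1\le z<D^--\delta$ then meets $V_*$. Clearance gives $D^-\ge2$, so this segment has length at least $1/2>\sqrt3/4$. If it lies entirely in $V_*$, it meets one of the planes there. Otherwise it meets $\partial V_*$. In either case, it meets a voxel of $\Gamma$, which the pose therefore exposes.

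By Lemma A.2 and (C.4), the expected fraction of such pixels is at most

$$\sum_{Q\in\Gamma}25\rho^2\varphi_Q\le\frac{C\log k}k.$$

At every other pixel, $(D_S-D_{V_*}-\delta)_+\le D_S-D^-$. Apply (C.1). ∎

For $j>k_1$, let $V^{(j)}$ be the voxel set just before view $j$ is processed. Put

$$g_j=D_S(c_j,\cdot)-D_{V^{(j)}}(c_j,\cdot).$$

**Lemma C.4 (Cumulative error).** *On $\mathcal E$,*

$$\sum_{j>k_1}\langle|g_j|\rangle\le Ck\rho+2\sum_{j>k_1}e(c_j).$$

*Proof.* Call a voxel *active* if it ever receives a pixel in Step 3. Write $d_Q=\operatorname{dist}(Q,S)\le2R+1$. We first establish two geometric facts.

The first is

$$\#\{Q\text{ active}:d_Q\le t\}\le C(t+\rho)\rho^{-3}\qquad(0\le t\le8Z). \tag{C.5}$$

If a first hit assigned to $Q$ has depth $1$, then $Q$ misses $S$ by clearance. Otherwise the hit lies on $\partial V$, so $Q$ touches a lattice voxel outside $V$. That voxel misses $F$ by Lemma C.2. In both cases, $Q$ equals or touches a voxel contained in $F^{t+C\rho}\setminus F$. Lemma A.1(a) gives (C.5).

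The second fact is that every pixel assigned to $Q$ satisfies

$$|g|\ge d_Q/4. \tag{C.6}$$

If its ray meets $S$, then $d_Q\le5|g|/4$. If its ray misses $S$, then $g\ge Z-(2R+2)=R-2\ge d_Q/4$.

*Views that do not delete the voxel.* Let $I_Q$ consist of the view–pixel pairs assigned to $Q$, excluding those of the view that deletes $Q$, if there is one. Put $N=|I_Q|$. The total over $I_Q$ did not trigger deletion, so on $\mathcal E$,

$$\sum_{I_Q}g\le\sum_{I_Q}|\mu-D_S|+\rho N+2\beta(N).$$

Let $a_Q$ be the largest element of $\mathcal A$ not exceeding $\max\{\rho,d_Q/16\}$. Then $a_Q\ge(\rho+d_Q)/C$. By (C.6),

$$\beta(N)\le\rho N+\frac14\sum_{I_Q}|g|+\frac{\sigma^2\Lambda}{a_Q}.$$

Write $|g|=g+2g_-$, where $g_-=\max\{-g,0\}$. Combining the last two displays gives

$$\sum_{I_Q}|g|\le\sum_{I_Q}\big(2|\mu-D_S|+4g_-+6\rho\big)+\frac{4\sigma^2\Lambda}{a_Q}.$$

Multiply by $h^2$ and sum over active voxels. The sets $I_Q$ are disjoint, so the first term totals at most $Ck\rho$ by (C.1) and (C.3). Grouping $d_Q$ into dyadic ranges and using (C.5) gives

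$$\sum_{Q\text{ active}}\frac1{a_Q}\le C\rho^{-3}\log\frac1\rho\le C\Lambda\rho^{-3}.$$

The second term therefore totals at most $C\sigma^2h^2\Lambda^2\rho^{-3}\le Ck\rho$, by (6).

*The remaining pixels.* Each remaining pixel is either unassigned, in which case $g\le0$, or assigned to a voxel in the view that deletes it. There are three cases.

- Pixels with $g\le0$ contribute at most $Ck\rho$, by (C.3).
- Pixels with $g>2\delta$ satisfy $g\le2(g-\delta)$. Since $V^{(j)}\subset V_*$, they contribute at most $2\sum_je(c_j)$.
- Pixels with $0<g\le2\delta$ belong to voxels with $d_Q\le8\delta$, by (C.6). There are at most $C\delta\rho^{-3}$ such active voxels. Each is deleted at most once, and receives at most a fraction $25\rho^2$ of that view's pixels. The contribution is at most $C\delta^2/\rho\le Ck\rho$, by (C.2). ∎

**Proof of the upper bound in (4).** Let $\widehat V$ be the final voxel set. For $j>k_1$, we have $\widehat V\subset V^{(j)}$. Both $c_j$ and the test pose have law $\pi$ and are independent of $V^{(j)}$. At the test pose, therefore,

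$$\mathbb E\langle(D_S-D_{\widehat V})_+\rangle\le\mathbb E\langle(g_j)_+\rangle.$$

Average over the at least $k/2$ indices $j>k_1$. Each $c_j$ is independent of $(V_*,\mathcal E_1)$, so Lemma C.3 gives

$$\mathbb E[\mathbf 1_{\mathcal E}\,e(c_j)]\le\mathbb E[\mathbf 1_{\mathcal E_1}e(c_j)]\le C(\rho+\log k/k).$$

Lemmas C.1 and C.4 now bound the expected underestimate by $C(\rho+\log k/k)$. Lemmas C.1 and C.2 bound the expected overestimate by $C(\rho+1/k)$. Equation (A.1) completes the proof. ∎

## D. Adaptively chosen views

Put $\rho=8\max\{h,\varepsilon,1/k\}$. We may assume $\rho\le r/12$. Choose scales $s_1>\dots>s_J=\rho$ with $s_{\ell+1}=s_\ell/2$ and $r/12<s_1\le r/6$. Then $J\le C\log k$.

**State.** Let $P$ be the set of return points measured so far, as in Appendix B. Every measured pixel supplies a *free segment* $X_c(u_i,[1,Y_i-\varepsilon])$, which misses the interior of $S$.

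Let $\mathcal K$ be the family of $r$-cones in $B(0,R)$ whose interiors miss all free segments. It is compact and includes every $r$-cone contained in $S$. Let $W$ be its union, and put

$$W_s=\{x:B(x,s)\subset K\text{ for some }K\in\mathcal K\}.$$

For any $c\in\Theta$, the *predicted segment* of pixel $i$ is the part of its ray with $1\le z<D_{P^\rho}(c,u_i)$. Let $M_s(c)$ be the fraction of predicted segments that meet $W_s$. This quantity is determined by the data. New measurements can only shrink $W_s$ and the predicted segments.

**Strategy.** Put $\alpha=C_1J/k$, with $C_1$ a sufficiently large constant. In phase $\ell=1,\dots,J$, measure any pose with $M_{s_\ell}(c)>\ell\alpha$, and repeat until there is none. Finally return $D_{P^\rho}(c,\bar u)$.

**New surface.** Call a measured pixel *new* if it is a return and $Y_i<D_{P^\rho}(c,u_i)$, with $P$ taken before that view. Its point is farther than $\rho$ from all earlier points. A voxel of side $\rho/2$ therefore receives new points from at most one view. All these points are within $\rho$ of $\partial S$. By Lemma A.2, the fractions of new pixels, summed over all views, total at most $C$.

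If a pixel is not new, its free segment reaches depth at least $D_{P^\rho}(c,u_i)-2\varepsilon$. Every point of its predicted segment is then within $5\varepsilon/2<\rho/2$ of a free segment.

**Length of a phase.** Fix a phase $\ell$ and write $s=s_\ell$. Using the sets as they stand at the start of the phase, put $A=W\setminus W_{2s}$ if $\ell>1$, and $A=W$ if $\ell=1$.

At most $Cs^{-2}$ voxels of side $s/4$ meet $A$. For $\ell=1$, this holds because $s>r/12$. For $\ell>1$, these voxels lie in $W^s\setminus W_{3s}$. The core $F$ of $\mathcal K$ at scale $3s$ lies in $W_{3s}$. Hence the voxels lie in $F^{Cs}\setminus F$, which has volume at most $Cs$.

Consider a view measured in this phase. More than a fraction $\ell\alpha$ of its predicted segments meet the current $W_s$. If $\ell>1$, at most a fraction $(\ell-1)\alpha$ meet the initial $W_{2s}$, because the preceding phase ended. Thus more than a fraction $\alpha$ contain a point of $A\cap W_s$.

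Charge each such pixel that is not new to a voxel of side $s/4$ containing that point. After the measurement, every point of this voxel is at distance less than $s$ from a free segment. The voxel therefore never meets $W_s$ again. It is charged in only one view of the phase, and by at most a fraction $Cs^2$ of the pixels. The charged fractions in the phase total at most $C$.

Summing over phases and adding the new pixels shows that the number of views is at most $CJ/\alpha$. This is at most $k$ when $C_1$ is large enough.

**Accuracy.** At termination, $M_\rho(c)\le J\alpha$ for every $c\in\Theta$. The core $F$ of $S$ at scale $\rho$ lies in $W_\rho$, and $P^\rho\subset S^{2\rho}$. Outside a fraction $J\alpha$ of the pixels, therefore,

$$D_{S^{2\rho}}\le D_{P^\rho}\le D_F.$$

The true depth lies between the same bounds. Proposition 1 applied to $F$, together with (A.1), gives loss at most $ZJ\alpha+C\rho$. This proves (5). ∎

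## E. Lower bounds

Every scene below is $1$-thick and lies in $B(0,11)$. Every pose used is admissible.

### E.1 Resolution, bias, and noise

Use one camera at the origin with the identity rotation. For any $(1/4)$-Lipschitz function $d:\Omega\to[3,4]$, the solid

$$S_d=\{z(u,1):u\in\Omega,\ d(u)\le z\le7\}$$

has depth image $d$.

To check thickness, use the projective coordinates $(u,q)$ with $q=1/z$, which preserve segments. The solid becomes $\{1/7\le q\le f(u)\}$, where $f=1/d\ge1/4$ is $(1/36)$-Lipschitz. The unit ball about $(0,0,6)$ lies in the part with $q\le1/5$. Move a fraction $\theta$ of the way from a point $(u,q)$ of the solid to a point of this ball. The new $q$-coordinate is at most $f(u)-\theta/20$, while $f$ decreases by at most $\theta\sqrt2/36\le\theta/20$. The segment thus stays in the solid.

**Resolution.** The functions $3$ and $3+|u-\bar u|/4$ agree at every pixel center. Their $L^1$ distance is at least $h/16$. Every estimator has risk at least $h/32$ on one of them.

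**Bias.** The constants $3$ and $3+\varepsilon$ can both produce the readings $Y_i=3$. This forces risk at least $\varepsilon/2$.

These two bounds hold in the interval model, for any number of views from this pose.

**Noise.** Put $\eta=\sqrt{\sigma h}\,k^{-1/4}\le1$. If $\eta\le h$, the resolution bound suffices. Otherwise, divide $\Omega$ into squares $T$ of side $b=1/\lfloor1/\eta\rfloor\in[\eta,2\eta]$. On each square, choose $d=3$ or $d=3+\operatorname{dist}(u,\partial T)/4$, independently and with equal probability. Use Gaussian noise of variance $\sigma^2$ and no bias.

The two choices on one square are $b^3/24$ apart in $L^1$. They differ by at most $b/8$ at no more than $4b^2/h^2$ pixels of each view. With the other choices fixed, the Kullback–Leibler divergence between the two data laws is at most

$$k\cdot\frac{4b^2}{h^2}\cdot\frac{(b/8)^2}{2\sigma^2}=\frac{(b/\eta)^4}{32}\le\frac12.$$

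By Pinsker's inequality, their total variation distance is at most $1/2$. The average loss on that square is consequently at least $\frac14\cdot\frac{b^3}{24}$. Summing over the $b^{-2}$ squares gives risk at least $\eta/96$.

### E.2 Random views

Let $T_0=[-5,5]^2\times[6,8]$. Place two cameras at the origin, facing the positive and negative $z$-directions. Give the second probability $1/(2k)$. Compare the scenes $T_0$ and $T_0\cup(-T_0)$, using exact measurements.

With probability at least $1/2$, the second camera does not occur in the sample, and the two scenes give identical data. Its depth image is constantly $Z$ in one scene and constantly $6$ in the other. The risk on one of the scenes is at least $(Z-6)/(8k)$.

The maximum of four nonnegative terms is at least a quarter of their sum. Together with Section E.1, this proves the lower bounds of Theorem 2.

### E.3 Chosen views

Let $\Theta$ consist of the cameras at $(t,0,0)$, $|t|\le1$, with the identity rotation. For $0<w\le1/16$, let $S_0$ be the union of $T_0$ and the two prisms

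$$\{(x,y,z):\ w+|z-4|\le\pm x\le5,\ \ |y|\le5,\ \ 3\le z\le5\}.$$

The prisms leave a slit of half-width $w$ at depth $4$. For $|\tau|\le1$, form $S^{(\tau)}$ by removing from $T_0$ the crack

$$|x-\tau(1-z/4)|<2w.$$

Each of these scenes is a union of at most four convex bodies containing unit balls.

Let $x_4$ be the $x$-coordinate of a ray at depth $4$. If $|x_4|\ge w$, the prisms stop the ray, identically in all the scenes. Otherwise it passes both prisms, and

$$x=t(1-z/4)+x_4z/4.$$

In $S_0$, this ray has depth $6$. If $|t-\tau|\ge8w$, then at $z=6$ it is more than $4w-3w/2>2w$ from the center of the crack. Camera $t$ therefore records the same image in $S_0$ and $S^{(\tau)}$.

If $t=\tau$, every ray through the slit also passes through the crack and has depth $Z$. These rays occupy area $w/2$ in $\Omega$. The two images at pose $\tau$ are thus $(Z-6)w/2$ apart in $L^1$.

Take $w=1/(32k)$. Fix the strategy's random seed and run it on $S_0$. For uniform $\tau\in[-1,1]$, all $k$ chosen positions are at least $8w$ from $\tau$ with probability at least $3/4$. In that case, the strategy makes the same choices and returns the same prediction on $S^{(\tau)}$. Its two losses at pose $\tau$ sum to at least $(Z-6)w/2$. Averaging over $\tau$ and the seed gives a scene with $\mathbb E\sup_c\mathcal L\ge1/(Ck)$. With Section E.1, this completes the proof of Theorem 3. ∎

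**A fixed pose law.** The same scenes give a lower bound for one law that does not depend on $k$. Give position $1/\ell$ probability $2^{-\ell}$ for $\ell\ge1$. For a given $k$, choose

$$\ell=\lceil\log_2(2k)\rceil,\qquad\tau=1/\ell,\qquad w=\frac1{8\ell(\ell+1)}.$$

Every other position in the support is at least $8w$ from $\tau$, so only camera $\tau$ distinguishes $S_0$ from $S^{(\tau)}$. It is absent from the sample with probability at least $1/2$. The risk on one of the two scenes is therefore at least $2^{-\ell}w/C\ge1/(Ck\log^2k)$.
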